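# The dimension exponent of a nonmonotone adaptive trust-region method on uncoupled nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trust-region method NATR of Amini, Esmaeili and Kimiaei takes the same steps on many identical copies of a nonlinear system as on one copy. We ask how its iteration count grows when it is applied to $m$ uncoupled systems that are not identical. We assume exact subproblem solutions, bounded initial block residuals, uniformly Lipschitz Jacobians with singular values in $[1,\kappa]$, $\kappa\ge2$, and an acceptance threshold $\mu\le1/20$. With memory $N$, a fixed tolerance is reached in $O(m^{\alpha})$ iterations, where

$$\alpha=\frac{\Gamma}{2(1+\Gamma)},\qquad \Gamma=\kappa\Big[\Big(1+\frac\kappa\mu\Big)^{N+1}-1\Big].$$

This exponent cannot be lowered, even for blocks of size two, if $N=0$ or if $1+\kappa/\mu$ is an integer power of the reciprocal of the backtracking factor. Thus the memory and the acceptance threshold enter the exponent of the worst-case cost. An exponent below $1/2$ is also obtained for systems of fixed bandwidth.

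**Keywords:** Nonlinear equations; Trust-region framework; Adaptive radius; Nonmonotone technique; Worst-case complexity.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable with Jacobian $J$, and consider the system

$$F(x)=0. \tag{1}$$

Write $F_k=F(x_k)$ and $J_k=J(x_k)$, and let $\|\cdot\|$ be the Euclidean norm. A trust-region method for (1) obtains its trial steps from the subproblem

$$\min\ \tfrac12\|F_k+J_kd\|^2\quad\text{s.t.}\quad \|d\|\le\Delta. \tag{2}$$

Several methods compute the radius from the residual. With $c\in(0,1)$ and $p=0,1,\dots$, Zhang and Wang [15] use $c^p\|F_k\|^\delta$ with $\delta<1$, and Fan and Pan [10] use a multiple of $c^p\|F_k\|$. Following [9], the method NATR of Amini, Esmaeili and Kimiaei [2] uses

$$\Delta=c^pR_k,\qquad R_k:=\max_{0\le j\le\min\{k,N\}}\|F_{k-j}\|. \tag{3}$$

It accepts the first trial step that passes the nonmonotone test

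$$\|F(x_k+d)\|^2+\mu\big(\|F_k\|^2-\|F_k+J_kd\|^2\big)\le R_k^2, \tag{4}$$

which goes back to [8, 11].

The radius (3) has a property that neither the radius of [15] nor a fixed initial radius has. If a system and its starting point are replicated, then steps and radii grow by the same factor, and each copy follows its original iterates. Many test problems in [2] are extended or banded systems with about 500 unknowns. It is therefore natural to ask whether this independence of the dimension survives when the copies differ. We study the systems

$$F(x)=\big(F^1(x^1),\dots,F^m(x^m)\big),\qquad F^i:\mathbb R^{n_i}\to\mathbb R^{n_i}, \tag{5}$$

in which each block alone is solved in a bounded number of iterations.

Earlier results leave this question open. For uniformly nonsingular Lipschitz Jacobians, Nesterov [13] bounds the global phase of his Gauss–Newton method by a multiple of $\|F_0\|$. Yudin and Gasnikov [14] show that this order is optimal for Gauss–Newton-type methods on systems of uniformly full row rank. For (5), a bound of this type is $O(\sqrt m)$, but their hard example is not of the form (5). The mesh-independence principle [1] concerns the local phase of Newton's method. Structured trust regions [6] and nonlinear preconditioning [3] are motivated by the observation that a few strongly nonlinear components can delay all the others, but we know of no result that quantifies this delay in terms of $m$. For nonmonotone gradient-related methods, the memory leaves the order of the complexity bound unchanged [5].

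**Contribution.** Assume that the singular values of $J$ lie in $[1,\kappa]$, that $J$ is $\gamma$-Lipschitz, that $\mu\le1/20$, and that each block starts with a residual of norm at most one. Subproblems are solved exactly unless stated otherwise. Put $Q=1+\kappa/\mu$, and let $q$ be the largest of the numbers $1,c^{-1},c^{-2},\dots$ not exceeding $Q$. Define

$$\Gamma=\frac{\kappa^2}{\mu}\sum_{j=0}^NQ^j=\kappa(Q^{N+1}-1),\qquad \Gamma_c=\frac{\kappa^2}{\mu}\sum_{j=0}^Nq^j,\qquad \alpha(t)=\frac{t}{2(1+t)}. \tag{6}$$

We prove the following.

* For $\kappa\ge2$, NATR reaches a fixed tolerance in $O(m^{\alpha(\Gamma)})$ iterations (Theorem 5). Systems of fixed bandwidth also have an exponent below $1/2$. For scalar blocks with $\mu\kappa<1$ the count is logarithmic (Theorem 6).
* Let $\kappa>1$, and let $N=0$ or $c\ge1/Q$. For each $\alpha'<\alpha(\Gamma_c)$ there is a $\gamma$ for which systems of $m$ planar blocks can require $m^{\alpha'}$ iterations. With Steihaug–Toint steps the same holds for $\alpha'<\alpha(\Gamma_c/\kappa)$ (Theorem 10).
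* For $\kappa\ge2$, the exponent $\alpha(\Gamma)$ is therefore exact if $N=0$ or $q=Q$ (Corollary 11).

**Organization.** Section 2 gives the algorithm, the assumptions and the one-step estimates. Section 3 proves the upper bounds, and Section 4 constructs the slow examples. Section 5 contains concluding remarks.

## 2 Motivation and algorithmic structure

The test (4) sees only the sum of the squared block residuals. One block can therefore move away from its root while the others pay for the move. Once the others are solved, that block may need a number of iterations proportional to its new residual. The question is how far it can get.

Each step costs a fraction $\mu$ of its predicted reduction. With memory, however, most of this cost can be recovered by $N$ shorter and shorter uphill steps before the reference value $R_k$ changes. This is the source of the power $Q^{N+1}$ in (6).

Throughout, $c\in(0,1)$, $0<\mu\le1/20$ and the integer $N\ge0$ are fixed. We use the following assumptions.

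**(A1)** For every $x\in\mathbb R^n$, the singular values of $J(x)$ lie in $[1,\kappa]$.

**(A2)** $J$ is Lipschitz continuous on $\mathbb R^n$ with constant $\gamma$.

**(A3)** $F$ has the form (5).

**Algorithm 1** (NATR [2], with exact subproblem solutions)

Given $x_0$, for $k=0,1,\dots$ and while $F_k\ne0$:

1. Compute $R_k$ from (3) and set $p=0$.
2. Let $d$ solve (2) with $\Delta=c^pR_k$.
3. If (4) fails, increase $p$ by one and return to Step 2. Otherwise set $d_k=d$ and $x_{k+1}=x_k+d_k$.

By (4), the sequence $\{R_k\}$ is nonincreasing. We write

$$T(\epsilon)=\min\{k:\|F_k\|\le\epsilon\},\qquad a_k=\max_i\|F^i(x^i_k)\|.$$

**Remark 1.** By Hadamard's theorem, (A1) makes $F$ a diffeomorphism with a $1$-Lipschitz inverse. Hence hypotheses (H1)–(H5) of [2] hold, with $M_0=c_1=1$ and $M_1=\kappa$.

**Remark 2.** Three operations map runs of Algorithm 1 to runs of Algorithm 1:

* replicating the system and its starting point;
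* appending blocks that start at a root;
* replacing $F(x)$ by $t^{-1}F(tx)$ and $x_0$ by $x_0/t$, where $t>0$.

The last operation preserves (A1) and multiplies $\gamma$ by $t$.

The solution of (2) has the standard form

$$d=-(J_k^TJ_k+\lambda I)^{-1}J_k^TF_k,\qquad\lambda\ge0,\qquad\lambda(\Delta-\|d\|)=0. \tag{7}$$

We measure a trial step by its relative predicted reduction

$$w=1-\|F_k+J_kd\|/\|F_k\|\in(0,1],$$

and denote the value for the accepted step by $w_k$. The test (4) becomes

$$\|F(x_k+d)\|^2+\mu w(2-w)\|F_k\|^2\le R_k^2. \tag{8}$$

**Lemma 1.** *Suppose that (A1) holds. Every trial step satisfies*

$$w\ge\frac1{1+\lambda},\qquad\|d\|\le w\|F_k\|,\qquad\|F(x_k+d)\|\le(1+\kappa w)\|F_k\|. \tag{9}$$

*The first trial step of each iteration is the Newton step, for which $w=1$. Each reduction of the radius multiplies $w$ by at least $c$.*

*Proof.* The first inequality follows from $F_k+J_kd=\lambda(J_kJ_k^T+\lambda I)^{-1}F_k$.

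The Newton step $\hat d$ satisfies $\|d\|\le\|\hat d\|\le\|F_k\|\le R_k$, so it is the first trial step. Comparing $d$ with the feasible vector $(\|d\|/\|\hat d\|)\hat d$ gives $w\ge\|d\|/\|\hat d\|\ge\|d\|/\|F_k\|$. The third inequality follows because $F$ is $\kappa$-Lipschitz.

Finally, $cd$ is feasible for the next radius, and $\|F_k+cJ_kd\|\le(1-cw)\|F_k\|$ by convexity. □

Under (A3), formula (7) holds in each block with the same $\lambda$. Therefore

$$\max_i\|d^i\|\le a_k\max_{1\le s\le\kappa}\frac{s}{s^2+\lambda}\le\kappa wa_k. \tag{10}$$

The next lemma shows that the accepted step is controlled by the largest block residual.

**Lemma 2.** *Suppose that (A1)–(A3) hold. Then the inner cycle terminates, and*

$$1/w_k\le1+\gamma\kappa a_k/c.$$

*Proof.* Taylor's theorem in each block, together with (9) and (10), gives

$$\|F(x_k+d)-F_k-J_kd\|\le\frac\gamma2\,\|d\|\max_i\|d^i\|\le\frac{\gamma\kappa a_k}2\,w^2\|F_k\|.$$

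If $\gamma\kappa a_kw\le1$, then $\|F(x_k+d)\|\le(1-w/2)\|F_k\|$. This implies (8), since $1-(1-w/2)^2\ge\frac12w(2-w)$. As $w\le\kappa\Delta/\|F_k\|$, the cycle terminates.

Either $w_k=1$, or the preceding trial step was rejected. In the second case Lemma 1 gives $\gamma\kappa a_kw_k>c$. □

## 3 Complexity theory

In this section $\kappa\ge2$, and all iterates considered have nonzero residual. We first bound the accumulated step sizes by the decrease of the reference value. The constant in this bound determines the exponent.

**Lemma 3.** *Suppose that (A1) holds. For $K\ge0$,*

$$\sum_{k=0}^{K-1}\frac{\kappa^2}{1/w_k+1+\kappa/2}\le\Gamma\log\frac{R_0}{R_{K+N}}. \tag{11}$$

*Proof.* Put

$$e_k=\frac12\Big(1-\frac{\|F_k\|^2}{R_k^2}\Big),\quad v_k=\frac12\Big(1-\frac{\|F_{k+1}\|^2}{R_k^2}\Big),\quad\delta_k=\log\frac{R_k}{R_{k+1}},\quad\Phi(v)=\frac v{1+4\kappa v}.$$

Then $e_k,v_k\in[0,\frac12)$ and $e_0=0$. By (8),

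$$v_k\ge\mu(1-2e_k)\,w_k(1-w_k/2)>0. \tag{12}$$

Since $\|F_{k+1}\|\le R_{k+1}\le R_k$ and $\frac12(1-t^{-2})\le\log t$ for $t\ge1$, we also have

$$0\le v_k-e_{k+1}\le\delta_k. \tag{13}$$

*Step 1: $\Phi(e_k)\le Q\Phi(v_k)$.* Drop the index from $e_k$ and $v_k$. The claim is clear if $e\le v$. Otherwise (9) gives $\|F_{k+1}\|=(1+\kappa t)\|F_k\|$ with $0<t\le w_k$, and so

$$e-v=(1-2e)\,\kappa t(1+\kappa t/2).$$

Inequality (12) remains true with $t$ in place of $w_k$. Hence

$$\frac{e-v}v\le\frac\kappa\mu\cdot\frac{2+\kappa t}{2-t}\le(Q-1)\big(1+(\kappa+1)t\big).$$

By concavity in $t$,

$$2e\ge1-(1+\kappa t)^{-2}\ge t\big(1-(1+\kappa)^{-2}\big)\ge\tfrac89t,$$

so $(\kappa+1)t\le4\kappa e$. Thus $e/v\le Q+4\kappa(Q-1)e$. Dividing by $e$ and adding $4\kappa$ gives $1/\Phi(v)\le Q/\Phi(e)$.

*Step 2: summation over a window.* The function $\Phi$ is increasing and $1$-Lipschitz. Step 1 and (13) therefore give

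$$\Phi(v_k)\le\delta_k+Q\Phi(v_{k+1}).$$

Choose $j\in\{0,\dots,N\}$ with $\|F_{k+j+1}\|=R_{k+N+1}$. Then

$$\Phi(v_{k+j})\le v_{k+j}\le\log(R_{k+j}/R_{k+N+1})=\delta_{k+j}+\dots+\delta_{k+N}.$$

Applying the recursion $j$ times yields $\Phi(v_k)\le\sum_{i=0}^NQ^i\delta_{k+i}$. Consequently,

$$\frac{\kappa^2}\mu\sum_{k<K}\Phi(v_k)\le\Gamma\log\frac{R_0}{R_{K+N}}. \tag{14}$$

*Step 3: comparison with (11).* By (12),

$$\frac1{w_k}+1\ge\frac1{w_k(1-w_k/2)}\ge\frac{\mu(1-2e_k)}{v_k}.$$

Also $\kappa/2\ge10\kappa\mu$. Hence the $k$-th term of (11) is at most $(\kappa^2/\mu)H(v_k,e_k)$, where

$$H(v,e)=\frac v{1-2e+10\kappa v}.$$

This function is increasing in both variables, and

$$H(v,e)\le H(v,v)+2eH(e,e).$$

Indeed, this is clear for $e\le v$, while for $e>v$,

$$H(v,e)-H(v,v)=H(v,e)\,\frac{2(e-v)}{1+(10\kappa-2)v}\le2eH(e,e).$$

Using $e_0=0$ and $e_k\le v_{k-1}$, we obtain

$$\sum_{k<K}H(v_k,e_k)\le\sum_{k<K}(1+2v_k)H(v_k,v_k)\le\sum_{k<K}\Phi(v_k).$$

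The last inequality holds because, for $v\le\frac12$ and $\kappa\ge2$,

$$(1+2v)(1+4\kappa v)\le1+(2+8\kappa)v\le1+(10\kappa-2)v.$$

Now (14) proves (11). □

**Lemma 4.** *Suppose that (A1) and (A3) hold. Then*

$$a_k\le(1+\kappa)^Na_0\,(R_0/R_k)^\Gamma.$$

*Proof.* By (10), $a_{k+1}\le(1+t)a_k$, where $t=\kappa s/(s^2+\lambda)\le\kappa$ for some $s\in[1,\kappa]$. We have $\kappa^2/t=\kappa s+\kappa\lambda/s\ge\kappa+\lambda$. The inequality $\log(1+t)\le t/\sqrt{1+t}$ and (9) then give

$$\frac{\kappa^2}{\log(1+t)}\ge\frac{\kappa^2}t+\frac{\kappa^2}{1+\sqrt{1+t}}\ge\lambda+\kappa\sqrt{1+\kappa}\ge\frac1{w_k}+1+\frac\kappa2.$$

Lemma 3 therefore shows that $a_K\le a_0(R_0/R_{K+N})^\Gamma$. For $k\ge N$, take $K=k-N$ and use $a_{j+1}\le(1+\kappa)a_j$ for the last $N$ steps. For $k<N$, the latter inequality alone suffices. □

We can now bound the number of iterations.

**Theorem 5.** *Suppose that (A1)–(A3) hold with $\kappa\ge2$, and that $\mu\le1/20$. Put $\theta=\Gamma/(1+\Gamma)$. For $0<\epsilon\le\|F_0\|$, Algorithm 1 satisfies*

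$$T(\epsilon)\le\frac{3(N+1)(1+\kappa)^2}\mu\left(1+\log_2\frac{\|F_0\|}\epsilon+\frac{16\gamma\kappa}c\,a_0^{1-\theta}\|F_0\|^\theta\right). \tag{15}$$

*Moreover, $a_0^{1-\theta}\|F_0\|^\theta\le a_0m^{\alpha(\Gamma)}$.*

*Proof.* Let stage $j\ge0$ consist of the indices $k<T(\epsilon)$ with $2^{-j-1}R_0<R_k\le2^{-j}R_0$. At most $1+\log_2(R_0/\epsilon)$ stages are nonempty. Since $(1+\kappa)^N\le\Gamma\le2^\Gamma$, Lemma 4 shows that in stage $j$,

$$a_k\le A_j:=\min\{2^{-j}R_0,\ 4^\Gamma2^{\Gamma j}a_0\}.$$

By (8), (9) and Lemma 2, every index of the stage satisfies

$$(1+\xi_j)\|F_{k+1}\|^2\le R_k^2,\qquad\xi_j:=\frac\mu{(1+\kappa)^2(1+\gamma\kappa A_j/c)}.$$

Any $N+1$ consecutive iterations of the stage thus divide $R_k^2$ by at least $1+\xi_j$. As $(1+\xi_j)^{2/\xi_j}\ge4$, the stage has at most $(N+1)\lceil2/\xi_j\rceil\le3(N+1)/\xi_j$ indices.

A minimum is at most a weighted geometric mean, so $A_j\le4a_0^{1-\theta}R_0^\theta$. The numbers $A_j$ form at most two geometric progressions, one increasing and one decreasing, each by a factor of at least two. Hence $\sum_jA_j\le16a_0^{1-\theta}R_0^\theta$, which proves (15).

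The last statement follows from $\|F_0\|\le\sqrt m\,a_0$. □

The argument also applies to coupled systems with banded Jacobians, that is, with $\partial F_i/\partial x_j\equiv0$ for $|i-j|>b$. It uses the decay of inverses of band matrices, as in [7].

**Theorem 6.** *Suppose that (A1) and (A2) hold with $\kappa\ge2$, that $\mu\le1/20$, and that $J$ has bandwidth $b$. Let $0<\epsilon\le\|F_0\|$.*

*(a) There are constants $D=D(\kappa,b)$ and $C=C(\kappa,b,\mu,c,N)$ such that*

$$T(\epsilon)\le C\big(1+\log(\|F_0\|/\epsilon)+\gamma\|F_0\|_\infty\,n^{\alpha(D\Gamma)}\big).$$

*(b) If $b=0$ and $\mu\kappa<1$, then $T(\epsilon)\le C(1+\log(\|F_0\|/\epsilon))$, with $C=C(\kappa,\mu,c,N)$.*

*Proof.* (a) In this proof put $a_k=\|F_k\|_\infty$. Let $X=(\kappa^2I-J_k^TJ_k)/(\kappa^2+\lambda)$. Then $\|X\|\le1-\kappa^{-2}$ and

$$d=-\frac1{\kappa^2+\lambda}\sum_{j\ge0}X^jJ_k^TF_k.$$

The matrix $X^jJ_k^T$ has bandwidth $(2j+1)b$. A matrix $Y$ of bandwidth $b'$ satisfies $\|Y\|_\infty\le\sqrt{2b'+1}\,\|Y\|$. Hence $\|d\|_\infty\le D_0wa_k$ for some $D_0=D_0(\kappa,b)\ge1$.

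Each equation involves at most $2b+1$ unknowns, and each unknown occurs in at most $2b+1$ equations. The Taylor remainder therefore has norm at most $\frac\gamma2(2b+1)\|d\|_\infty\|d\|$. Put $D=(2b+1)\kappa D_0$. The proof of Lemma 2 and the mean value theorem give

$$1/w_k\le1+\gamma Da_k/c,\qquad a_{k+1}\le(1+Dw_k)a_k.$$

The $k$-th term of (11) is at least $w_k$, so $a_k\le(1+D)^Na_0(R_0/R_k)^{D\Gamma}$. The stage argument of Theorem 5 now applies with $D\Gamma$ in place of $\Gamma$.

(b) The $i$-th component of $F$ is a monotone function of one variable. Let $s_i$ be the modulus of its derivative at the iterate. A trial step multiplies its linearized residual by $1-t_i$, where $t_i=s_i^2/(s_i^2+\lambda)\le\kappa^2w$. It multiplies the true residual by $1-\beta_it_i$ for some $\beta_i\in[1/\kappa,\kappa]$.

If $w\le2(1-\mu\kappa)/\kappa^3$, then $\beta_it_i(2-\beta_it_i)\ge2\mu t_i$ for all $i$, and (4) holds. By Lemma 1, $w_k$ is bounded below by a positive constant. Every stage therefore has bounded length. □

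## 4 Worst-case examples

As in [4], we first prescribe a run and then interpolate it. In this section $\kappa>1$. We identify $\mathbb R^2$ with $\mathbb C$ and use two numbers $1<\sigma<S<\kappa$, chosen in Lemma 8.

A *scripted run* is a finite run of Algorithm 1 on planar blocks with the following data. The residual of a block at a point $z$ is $Sz$. At each iteration, the Jacobian of each block is replaced by multiplication by a complex number $\omega$ of our choice, with $\sigma\le|\omega|\le S$. A block at $0$ receives $\omega=S$ and stays there. By (7), the trial step of a block is

$$-\frac{\bar\omega}{|\omega|^2+\lambda}\,Sz. \tag{16}$$

The first trial step is again the one with $\lambda=0$, and Remark 2 applies to scripted runs.

We call a scripted run *separated* if, in each block, every nonzero iterate has distance at least $2$ from the origin, from the iterates with other indices, and from all trial points that differ from it.

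We call an index $k$ a *peak* if $\|F_k\|=R_k$. At a peak, $R_k=\dots=R_{k+N}$, and the algorithm continues as if it had been started at $x_k$.

The interpolation uses slowly spiralling maps, which go back to John [12].

**Lemma 7.** *There is $\gamma_0=\gamma_0(\sigma,S,\kappa)$ such that every separated scripted run is the beginning of a run of Algorithm 1 on a $C^\infty$ system satisfying (A1)–(A3) with $\gamma=\gamma_0$.*

*Proof.* Choose $\varepsilon>0$ with $\sigma(1-\varepsilon)\ge1$ and $S(1+\varepsilon)\le\kappa$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ near $-\infty$ and to $0$ on $[-1,\infty)$, with $|\chi'|\le\varepsilon/(\pi+\log\kappa)$. Write $\omega=Se^\zeta$ with $|\zeta|\le\pi+\log\kappa$, and put

$$\varphi_\omega(z)=Sz\exp\big(\zeta\chi(\log|z|)\big).$$

This map equals $\omega z$ near $0$ and $Sz$ for $|z|\ge1/e$. Its derivative is

$$v\mapsto Se^{\zeta\chi}\big(v+\zeta\chi'\,z\operatorname{Re}(v/z)\big).$$

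Since $\sigma\le|Se^{\zeta\chi}|\le S$, the singular values lie in $[1,\kappa]$. By compactness, the second derivative is bounded by a constant $\gamma_0$ independent of $\omega$.

Define the map of a block to be $Sz_k+\varphi_{\omega_k}(z-z_k)$ on the open unit disc about each nonzero iterate $z_k$, and $Sz$ elsewhere. At the final iterate take $\omega_k=S$. The discs are disjoint. The resulting map has the scripted values at all iterates and trial points, and the scripted Jacobians at all iterates. □

The next lemma moves one block away from its root, at nearly the rate allowed by Lemma 4 when $\Gamma_c=\Gamma$. We call a scripted run *isotropic* if, at each iteration, all nonzero blocks receive numbers $\omega$ of the same modulus.

**Lemma 8.** *Suppose that $N=0$ or $c\ge1/Q$, and let $0<\Gamma'<\Gamma_c$. There are $\sigma$, $S$ and $\nu_0>0$ such that, for every integer $B>1/\nu_0$, some scripted run with $B$ blocks starting at $1$ ends at a peak and has the following properties.*

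*(i) One block, the climber, has real and strictly increasing iterates. Its last step doubles its position, and it ends at a point $\Lambda\ge(\nu_0B)^{\alpha(\Gamma')}$.*

*(ii) The other blocks, the carriers, move together and end at $0$. Their nonzero iterates after the initial one are distinct, non-real and of modulus at most one.*

*If $\Gamma'<\Gamma_c/\kappa$, the run can be chosen isotropic.*

*Proof. Step 1: parameters.* Put $s=S$, or $s=\sigma$ in the isotropic case. If $N\ge1$, then $q>1$, and we also choose $\bar\rho$ with $0<\bar\rho<\min\{S,\mu(q-1)\}$. Define

$$U_0=0,\quad U_1=\mu\sigma q^N,\quad U_{j+1}=U_j-\bar\rho q^{N-j}\ \ (1\le j\le N),\qquad G=\frac{Ss}\sigma\sum_{j=0}^Nq^j.$$

By induction, $U_j\ge\mu\sigma q^{N+1-j}$ for $1\le j\le N+1$.

Let $\sigma\downarrow1$, $S\uparrow\kappa$ and $\bar\rho\uparrow\mu(q-1)$. This is compatible with $\bar\rho<S$, because $\mu(q-1)\le\kappa$. Then $U_j\to\mu q^{N+1-j}$ for $j\ge1$. Thus $G/U_{N+1}$ tends to $\Gamma_c$, or to $\Gamma_c/\kappa$ in the isotropic case. We can therefore fix the parameters so that

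$$G>\Gamma'U_{N+1},\qquad cU_j<(\bar\rho+\mu\sigma)q^{N-j}<U_j\quad(1\le j\le N). \tag{17}$$

*Step 2: one iteration.* Let the climber be at $y>0$ and the carriers at $z\ne0$. Give the climber $\omega=-s$ and the carriers $\omega=\sigma e^{\mathrm i\psi}$. Put

$$\rho=S\cos\psi,\qquad\nu=\frac{S^2y^2}{\|F_k\|^2},\qquad u=\log\frac{R_k}{\|F_k\|}.$$

Parametrize the trial steps by $h=\sigma/(\sigma^2+\lambda)\in(0,1/\sigma]$, and let

$$\tilde h=\frac s{s^2+\lambda}=\frac{sh}{\sigma+(s^2-\sigma^2)h}.$$

By (16), the trial points are $y(1+S\tilde h)$ and $z(1-She^{-\mathrm i\psi})$. Moreover,

$$\begin{aligned}
\|d\|^2/\|F_k\|^2&=(1-\nu)h^2+\nu\tilde h^2,\\
\|F(x_k+d)\|^2/\|F_k\|^2&=(1-\nu)(1-2\rho h+S^2h^2)+\nu(1+S\tilde h)^2,\\
\|F_k+J_kd\|^2/\|F_k\|^2&=(1-\nu)(1-\sigma h)^2+\nu(1-s\tilde h)^2.
\end{aligned} \tag{18}$$

The value of $h$ for a given radius does not depend on $\psi$. The test (4) is equivalent to $\rho\ge\rho^*(h)$, where

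$$\rho^*(h)=\mu\sigma+\frac{S^2-\mu\sigma^2}2\,h+\frac\nu{1-\nu}\,g(h)-\frac{e^{2u}-1}{2(1-\nu)h}$$

and

$$g(h)=\frac{2(S+\mu s)\tilde h+(S^2-\mu s^2)\tilde h^2}{2h}.$$

The function $g$ is smooth on $[0,1/\sigma]$. Hence $\rho^*$ is strictly increasing when $\nu$ is small.

Let $h$ belong to some trial radius, and let $h^->h$ belong to the preceding one. Every choice of $\psi$ with

$$\rho^*(h)<\rho<\rho^*(h^-) \tag{19}$$

makes the algorithm reject all earlier radii and accept this one.

*Step 3: from one peak to the next.* Start at a peak with reference value $R$. Let $\tau=c^P$ with $P$ a large integer. Below, $o(1)$ refers to $\tau$ and the value of $\nu$ at the peak tending to zero, uniformly in $B$, $y$ and $z$.

At the $j$-th step, $0\le j\le N$, we make the algorithm accept the radius $q^{N-j}\tau R$, which has the form (3). We show inductively that the residual after $j$ steps is $Re^{-u_j}$, where $u_j=(U_j+o(1))\tau$, and that $\nu$ changes by a factor $1+O(\tau)$ in each step.

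Given this before step $j$, the first line of (18) yields

$$h=(q^{N-j}+o(1))\tau,\qquad h^-=(q^{N-j}/c+o(1))\tau.$$

For $j=0$ we have $u=0$. The interval (19) is nonempty, and both endpoints equal $\mu\sigma+o(1)$. We take $\rho$ in it.

For $j\ge1$ the endpoints are

$$\mu\sigma-U_j/q^{N-j}+o(1)\qquad\text{and}\qquad\mu\sigma-cU_j/q^{N-j}+o(1).$$

By (17), every $\rho$ with $|\rho+\bar\rho|<\tau$ lies between them, and we take such a $\rho$.

In both cases we have an open interval of choices in $(-S,S)$, so the new carrier position ranges over an arc of a circle. We choose it non-real and different from the earlier positions. By (18), $u_{j+1}=u_j+\rho h+O(\nu h+h^2)$, while $\log y$ increases by $(Ss/\sigma)h+O(h^2)$. This completes the induction.

Since $U_1>\dots>U_{N+1}$, the last of the $N+1$ new residuals is the largest, and we have reached a peak. Over these steps, $\log y$ increases by $(G+o(1))\tau$ and $\log R$ decreases by $(U_{N+1}+o(1))\tau$. We can thus fix $\tau$ and $\nu_0\le4^{-N-2}$ so that, from every peak with $\nu\le\nu_0$,

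$$y_{\rm new}/y\ge(R/R_{\rm new})^{\Gamma'},\qquad e^{G\tau}\le\nu_{\rm new}/\nu\le2.$$

*Step 4: the whole run.* Initially $\nu=1/B$ and $R_0=S\sqrt B$. Repeat Step 3 until the first peak with $\nu>\nu_0$. There $\nu\le2\nu_0$ and $y\ge(R_0/R)^{\Gamma'}$. Hence

$$y^{1+1/\Gamma'}\ge yR_0/R=\sqrt{\nu B}\ge\sqrt{\nu_0B},$$

that is, $y\ge(\nu_0B)^{\alpha(\Gamma')}$.

For the next $N+1$ iterations, give the carriers $\omega=S$ and the climber $\omega=-S$. The first Newton step sends the carriers to $0$, and each Newton step doubles $y$. All these steps are accepted, because the left side of (4) is at most $(4^{N+1}\nu+\mu)R^2\le R^2$. The $N+1$ new residuals increase, so the run ends at a peak.

Finally, $y\ge1$ and $\|F_k\|\le R_0$ imply $|z|\le1$ throughout. □

The last ingredient is a slow return of a single distant block.

**Lemma 9.** *For every sufficiently small $\eta>0$ there is $C_\eta>0$ with the following property. For all large real $r_0$, there is a separated scripted run with one block that starts at $r_0$ and has at least $C_\eta r_0$ iterations. Its iterates lie within $\eta r_0$ of $r_0$, and its trial points have modulus at least $0.9r_0$.*

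*Proof.* Choose $\underline\beta\in(0,\mu)$, and then $\eta\le1/20$, so small that

$$c(\mu+N\underline\beta)<(1-\eta)^2(\mu-\underline\beta). \tag{20}$$

Put $r_k=|z_k|$ and $\bar r_k=R_k/S$. Take $\omega_k=Se^{-\mathrm i\psi_k}$ with $\psi_k=(-1)^k\arccos\beta_k$, where $\beta_k$ is specified below. All trial steps at $z_k$ have the direction of $-e^{\mathrm i\psi_k}z_k$, and their lengths are $\min\{r_k,c^pR_k\}$. By (4), a step of length $\ell$ is accepted exactly when

$$\beta_k\ge\beta_k^*(\ell):=\mu+\frac{(1-\mu)\ell}{2r_k}-\frac{\bar r_k^2-r_k^2}{2r_k\ell}.$$

The function $\beta_k^*$ is strictly increasing.

Let $L$ be a large constant, fixed at the end. Choose the integer $P$ so that $L\le c^PSr_0<L/c$, and put

$$\ell_k=c^PR_k,\qquad\beta_k=\max\{\beta_k^*(\ell_k),\underline\beta\},\qquad K=\lfloor\eta r_0/\ell_0\rfloor.$$

We claim that, for large $r_0$ and $k<K$, the accepted length is $\ell_k$ and $r_{k+1}<r_k$. Suppose this holds for the earlier steps. Then $|z_k-r_0|\le\eta r_0$, and both $r_k/r_0$ and $\ell_k/\ell_0$ lie in $[1-\eta,1]$. For large $r_0$ it follows that $\beta_k\le1/4$ and $\ell_k/c<r_k$.

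An earlier step with $\beta_j=\beta_j^*(\ell_j)$ satisfies (4) with equality, so $\bar r_j^2-r_{j+1}^2\le2\mu r_0\ell_0$. Any other step has $r_j^2-r_{j+1}^2\le2\underline\beta r_0\ell_0$. Go back to the last step of the first kind among the preceding $\min\{k,N\}$ steps, or through all of these steps if there is none. This gives

$$\bar r_k^2-r_k^2\le2(\mu+N\underline\beta)r_0\ell_0.$$

By (20), $\beta_k^*(\ell_k/c)>\underline\beta$. Therefore $\beta_k^*(\ell_k)\le\beta_k<\beta_k^*(\ell_k/c)$, and the accepted length is $\ell_k$. Also $r_{k+1}^2=r_k^2-2\beta_kr_k\ell_k+\ell_k^2<r_k^2$. This proves the claim. All trial points have modulus at least $r_k\sqrt{15/16}\ge0.9r_0$.

It remains to prove separation. Put $\delta=\frac12\arcsin\underline\beta$ and $v_k=z_k-z_{k+1}$. For small $\eta$,

$$\pi/3\le(-1)^k\arg v_k\le\pi/2-\delta.$$

The real parts of the iterates thus decrease by at least $\frac12L\sin\delta$ in each step. This separates the iterates from one another. It also separates the trial points of iteration $k$ from $z_0,\dots,z_k$.

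The sum of the unit vectors in the directions of $v_j$ and $v_{j+1}$ has modulus at least $2\sin\delta$ and argument in $[-\pi/12,\pi/12]$. All lengths lie in $[(1-\eta)\ell_0,\ell_0]$, so $|\arg(v_j+v_{j+1})|\le\pi/6$ for small $\eta$.

Let $k$ be even and $j>k$. Then $z_{k+1}-z_j$ is a sum of such pairs and at most one further vector, which has odd index. It therefore lies in the convex sector $-\pi/2\le\arg\le\pi/6$. On the other hand, let $z'$ be a rejected trial point of iteration $k$. Then $z_{k+1}-z'$ has argument in $[\pi/3,\pi/2]$ and modulus at least $(1/c-1)\ell_k$. Hence $|z'-z_j|\ge(1/c-1)L/4$. The case of odd $k$ is symmetric.

Fixing $L$ large enough makes all these distances at least $2$. □

We now combine the three lemmas.

**Theorem 10.** *Let $\kappa>1$ and $\mu\le1/20$, and suppose that $N=0$ or $c\ge1/Q$. Let $0<\alpha'<\alpha(\Gamma_c)$. There is $\gamma$ such that the following statements hold for all sufficiently large $m$.*

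*(a) There are a $C^\infty$ system of $m$ planar blocks satisfying (A1)–(A3) and a starting point with $a_0\le1$ for which Algorithm 1 has $T(1)\ge m^{\alpha'}$.*

*(b) The same holds with $F^1=\dots=F^m$, this map depending on $m$, if $a_0\le1$ is replaced by $a_0=O(\log^3m)$.*

*(c) If $\alpha'<\alpha(\Gamma_c/\kappa)$, then (a) and (b) also hold when the trial steps are computed by the Steihaug–Toint method.*

*Proof.* (a) Choose $\Gamma'<\Gamma_c$ and $\alpha''$ with $\alpha'<\alpha''<\alpha(\Gamma')$. Fix $B$ so large that the run of Lemma 8 has

$$\Lambda\ge\max\{B^{\alpha''},\,2(1+\kappa)\}.$$

Let $\mathcal P_0$ be the finite set of its iterates and trial points, and put $\mathcal P=\bigcup_{j\ge0}\Lambda^j\mathcal P_0$. This set has two separation properties.

First, the nonzero numbers $|\Lambda^jz-z'|$, with $j\ge0$ and $z,z'\in\mathcal P_0$, have a positive minimum $\delta_1$. So distinct points of $\mathcal P$ are at least $\delta_1$ apart.

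Second, $1$ is an isolated point of $\bigcup_{j\in\mathbb Z}\Lambda^j\mathcal P_0$. So there is $\delta_2>0$ such that each point $\Lambda^j$ has distance at least $\delta_2\Lambda^j$ from the rest of $\mathcal P$.

Let $B^E\le m<B^{E+1}$ and $A=2/\delta_1$. Start $B^E$ blocks at $A$ and the others at $0$. Divide the nonzero blocks into groups of $B$, and perform the run of Lemma 8, scaled by $A$, in every group. By Remark 2 this is a scripted run of the whole system. It ends at a peak, with $B^{E-1}$ blocks at $A\Lambda$ and all others at $0$.

Regroup and repeat. After $E$ rounds, one block is left, at $r_0=A\Lambda^E$. The nonzero iterates of each block are distinct by Lemma 8, and all points used lie in $A\mathcal P$. The run so far is therefore separated.

Append the run of Lemma 9, with $\eta\le\delta_2/2$. Its iterates have distance at least $\delta_2r_0/2$ from all earlier points other than $r_0$. Its trial points have modulus at least $0.9r_0$, while the earlier iterates of this block are at most $r_0/2$. For large $m$ the whole run is separated, and Lemma 7 realizes it.

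The run has at least $C_\eta A\Lambda^E\ge C_\eta A(m/B)^{\alpha''}$ iterations, which exceeds $m^{\alpha'}$ for large $m$. Throughout the run, $\|F_k\|>SA=a_0$. Rescaling by $t=SA$ as in Remark 2 proves (a), with $\gamma=SA\gamma_0$ independent of $m$.

(b) The initially nonzero blocks fall into $E+1$ classes: the carriers of each round, and the last climber. Blocks of one class have the same script. By (16), all points of a class can be rotated about $0$ without affecting the run.

During the $E$ rounds, each class uses $O(E)$ nonzero points, all of modulus at least $\delta_1A$. Rotate the classes one after another. At each choice there are $O(E^3)$ pairs of points to keep apart. We can therefore make the arguments of points from different classes differ by at least a fixed multiple of $E^{-3}$. If $A$ is a large multiple of $E^3$, such points are at least $2$ apart.

The points of the first $E$ classes have modulus at most $(1+\kappa)A\Lambda^{E-1}\le r_0/2$. They are thus also far from the points of the final run. All the discs in the proof of Lemma 7 can now be placed in a single planar map. Without rescaling, $\gamma=\gamma_0$ and $a_0=SA=O(\log^3m)$.

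(c) Choose $\Gamma'<\Gamma_c/\kappa$ and use the isotropic run of Lemma 8. At every iteration of the construction, $J_k^TF_k$ is then an eigenvector of $J_k^TJ_k$. The first Steihaug–Toint iteration returns the exact solution of (2), so the two algorithms produce the same run. □

Define the *dimension exponent* $\alpha^*$ as the infimum of all $t>0$ such that, for every fixed $\gamma$, Algorithm 1 satisfies $T(1)=O(m^t)$ uniformly over the systems (A1)–(A3) with $a_0\le1$. Theorems 5 and 10 give the answer to our question.

**Corollary 11.** *Let $\kappa\ge2$ and $\mu\le1/20$.*

*(a) If $N=0$, then $\alpha^*=\dfrac{\kappa^2}{2(\kappa^2+\mu)}$ for every $c\in(0,1)$.*

*(b) If $N\ge1$ and $c\ge1/Q$, then $\alpha(\Gamma_c)\le\alpha^*\le\alpha(\Gamma)$. In particular, $\alpha^*$ is strictly larger than for $N=0$ and strictly smaller than $1/2$.*

*(c) If $1+\kappa/\mu$ is an integer power of $1/c$, then for every $N\ge0$,*

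$$\alpha^*=\frac12-\frac1{2+2\kappa\big[(1+\kappa/\mu)^{N+1}-1\big]}.$$

## 5 Concluding remarks

Although NATR is invariant under replication, its worst-case cost on uncoupled, uniformly easy blocks grows as a power of their number. In the cases of Corollary 11(c), the gap between the exponent and $1/2$ decreases geometrically with the memory. For example, take $c=1/2$, $\kappa=3$ and $\mu=1/21$. The exponent is $\frac12-\frac1{380}$ without memory and $\frac12-\frac1{24572}$ for $N=1$.

The experiments in [2] use $c=1/2$, $\mu=10^{-6}$ and Steihaug–Toint steps. For these choices, exact Jacobians and any $N\ge1$, Theorem 10(c) gives examples with exponent above $\frac12-10^{-12}$, however close $\kappa>1$ is to one. These are constructed examples for this algorithm, and they make no prediction about the test problems of [2].

The exact exponent is not determined here for $1<\kappa<2$, for $\mu>1/20$, for $N\ge1$ with $q<Q$, for Steihaug–Toint steps, or for banded systems.
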